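# When Does the 4-Cycle Correction for CSMA Overshoot? An Euler Characteristic Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swamy, Bellam, Ganti and Jagannathan estimate CSMA fugacities from a regional entropy whose regions are the cliques and chordless 4-cycles of the conflict graph. Each 4-cycle raises the estimated entropy, and we ask when these corrections can carry the estimate past the truth. For any graph and any family of chordless 4-cycles, we prove that the regional partition function is a lower bound, for all fugacities and all attractive couplings on the diagonals of the chosen cycles, if and only if two conditions hold. The graph must be perfect after each diagonal is given a new common neighbour. Every connected induced bipartite subgraph, with its chosen 4-cycles as faces, must have Euler characteristic at most one. Without couplings, the criterion remains exact on bipartite graphs. If all 4-cycles are used, it also remains exact on graphs with no induced double house. In particular, the faces of a bipartite quadrangulation of a closed surface give an entropy lower bound at all service rates exactly when the surface is not the sphere.

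## 1 Introduction

A CSMA network attains a target vector of service rates when its links use the right fugacities [2]. These form the negative gradient of the maximum entropy of a random schedule with the given rates. Swamy et al. [1] replace this entropy by a signed sum of entropies of small regions. With cliques as regions, their formula is exact on chordal graphs. They then add the chordless 4-cycles, obtain a second closed formula, and observe in simulations that it is more accurate.

The second approximation adds one nonnegative entropy term for each 4-cycle, computed as though that cycle were alone. Overlapping cycles may therefore count the same effect several times. We ask for which networks the total is never too large. On such a network the 4-cycle entropy lies between the clique entropy and the true entropy at every load, so it is both a certified bound and a guaranteed improvement.

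The answer is governed by an Euler characteristic. Give rate $1/2$ to every link of a connected induced bipartite subgraph $B$, and rate zero to all other links. The true entropy is $\ln 2$. The estimate is $\chi(B)\ln 2$, where $\chi(B)$ counts vertices, minus edges, plus chosen 4-cycles. On bipartite graphs we show that these special rate vectors are the only ones to test: if none of them overshoots, no rate vector does.

Theorem 1 gives a criterion for every graph and every family of 4-cycles, for the bound that also allows attractive couplings on diagonals. Theorem 2 treats the regions of [1] without couplings. It characterizes the graphs with no overshoot among those that exclude one six-vertex induced subgraph, a class containing all triangle-free graphs.

### Related work

The Bethe approximation was applied to CSMA in [3], and the clique approximation was developed independently of [1] by Van Houdt [4]. The closest earlier bound is that of Ruozzi [5], who showed that the Bethe partition function is a lower bound for binary log-supermodular models. This covers bipartite conflict graphs with no 4-cycle regions. Every family of 4-cycles satisfying our criterion adds nonnegative terms to that bound.

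Square regions go back to Kikuchi [6]. For the homogeneous Ising model on the infinite square lattice, his method agrees with the variational method of Kramers and Wannier [7]. Cycle regions for inverse problems are studied in [11]. Yedidia et al. [8] noted that counting numbers should sum to one in order to treat perfectly correlated variables correctly. Welling et al. [9] identified this sum as an Euler characteristic for loop regions. The necessity of our Euler condition is their observation, applied to subgraphs. The papers [9], [10] also recommend *non-singular* families, in which no nonempty subfamily covers each of its edges at least twice. Our bound does not need this property: the squares of a torus are singular and satisfy our criterion.

Our proof builds on the idea, from [12], of comparing a covariance trace with the dimension of a face at an extremum of an entropy difference. A related curvature argument appears in [13]. With 4-cycle regions, the regional distributions need not be the marginals of any global distribution, so the covariances to be compared do not match. We handle this with one-sided constraints on the diagonals and a sign property of the inverse covariance of a 4-cycle.

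Sections 2 and 3 set up the model and the approximation. Section 4 states the general criterion, and Section 5 treats the regions of [1]. Section 6 gives applications to surfaces and grids, and Section 7 concludes. The two main proofs are in Section 8.

## 2 System model and problem description

Let $G=(V,E)$ be a finite conflict graph. The set $\mathcal I\subseteq\{0,1\}^V$ of feasible schedules consists of the indicator vectors of independent sets. The rate region is $\Lambda=\operatorname{conv}\mathcal I$. Under fugacities $v\in\mathbb R^V$, the stationary probability of $x\in\mathcal I$ is proportional to $e^{v\cdot x}$.

Write $H$ for Shannon entropy, $h$ for binary entropy, and $s(A)=\sum_{i\in A}s_i$. For $s\in\Lambda$, let
$$S(s)=\max\{H(\mu):\ \mu\text{ a distribution on }\mathcal I,\ \mathbb E_\mu x=s\}.$$
The function $S$ is continuous. In the interior of $\Lambda$, the exact fugacities are $v(s)=-\nabla S(s)$ [14].

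A *4-cycle* always means a chordless one, and its *diagonals* are its two nonadjacent pairs. An *odd hole* is an induced odd cycle of length at least five, and an *odd antihole* is its complement. We use two characterizations of perfect graphs.

- A graph is perfect if and only if its rate region is $\{s\ge0: s(K)\le1\text{ for all cliques }K\}$ [15].
- A graph is perfect if and only if it has no odd hole and no odd antihole [16].

*Problem description:* Determine when the regional estimate of $S$, defined next, is at most $S$ throughout $\Lambda$.

## 3 Review of the 4-cycle based approximation

Fix a family $\mathcal Q$ of 4-cycles. In [1], $\mathcal Q$ contains all of them. The set $\mathcal R$ of regions consists of $\mathcal Q$ and all nonempty cliques. The counting numbers are determined by $\sum_{q\in\mathcal R,\,q\supseteq r}c_q=1$ for all $r\in\mathcal R$. In particular, $c_Q=1$ for $Q\in\mathcal Q$.

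Let $\kappa_K$ be the counting numbers when $\mathcal Q=\emptyset$. For any function $f$ on regions,
$$\sum_{r}c_rf(r)=\sum_K\kappa_Kf(K)+\sum_{Q\in\mathcal Q}\Big[f(Q)-\sum_{e\in E(Q)}f(e)+\sum_{i\in Q}f(i)\Big].\tag{1}$$
Indeed, a bracket contributes $1-1=0$ to the defining equation of an edge of $Q$, and $1-2+1=0$ to that of a vertex of $Q$.

*Pseudo-marginals:* Let $\mathcal L$ be the polytope of locally consistent families $b=\{b_r\}$, where $b_r$ is a distribution on the feasible schedules of $r$. A distribution on a clique is determined by its means, and any region properly contained in another is a clique. Thus consistency says exactly that the means of all the $b_r$ come from one vector $s=s(b)$. We write $b_Q[A]$ for the probability that the active set in $Q$ is exactly $A$.

*Regional entropy:* Put $H_{\mathcal R}(b)=\sum_r c_rH(b_r)$, and let $S_{\mathcal Q}(s)$ be its maximum subject to $s(b)=s$. The maximization separates over the cycles [1], giving
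$$S_{\mathcal Q}=S_\emptyset+\sum_{Q\in\mathcal Q}\Delta_Q,\qquad \Delta_Q=S^Q-\sum_{e\in E(Q)}H(b_e)+\sum_{i\in Q}H(b_i).\tag{2}$$
Here $S^Q$ is the exact entropy function of the isolated cycle. The approximate fugacities of [1] are $\tilde v^{\mathcal Q}=-\nabla S_{\mathcal Q}$.

**Lemma 1.** *We have $0\le\Delta_Q\le\ln2$. The value is $0$ if some link of $Q$ has rate zero, and $\ln2$ if all four rates are $1/2$. If $s$ is supported on $U\subseteq V$, then $S(s)$ and $S_{\mathcal Q}(s)$ may be computed in $G[U]$, using the cycles of $\mathcal Q$ inside $U$.*

*Proof.* Label $Q$ cyclically $1,2,3,4$. If $s_4=0$, then $S^Q=H(b_{12})+H(b_{23})-H(b_2)$, so $\Delta_Q=0$.

At interior rates, let $\lambda_i=e^{v_i}$ be the exact weights of the isolated cycle, and let $Z$ be its partition function. Then
$$Zs_1=\lambda_1(1+\lambda_3),\quad Z(1-s_1)=(1+\lambda_2)(1+\lambda_4)+\lambda_3,\quad Z(1-s_1-s_2)=1+\lambda_3+\lambda_4.$$
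Hence
$$\frac{\partial\Delta_Q}{\partial s_1}=\ln\frac{s_1(1-s_1)}{\lambda_1(1-s_1-s_2)(1-s_1-s_4)}=\ln\Big(1+\frac{\lambda_2\lambda_3\lambda_4}{(1+\lambda_2+\lambda_3)(1+\lambda_3+\lambda_4)}\Big)>0.$$
By continuity, $\Delta_Q$ is nondecreasing in each rate, and so it is nonnegative. Raise the rates to $(t,1-t,t,1-t)$, with $t=\max(s_1,s_3)$. There $\Delta_Q=h(t)\le\ln2$.

For the last claim, the numbers $\sum_{K:\,K\cap U=K'}\kappa_K$ satisfy the defining equations of the clique counting numbers of $G[U]$. ∎

## 4 A criterion for any choice of 4-cycles

Let $G^{\mathcal Q}$ be obtained from $G$ as follows: for each pair $D$ that is a diagonal of a cycle in $\mathcal Q$, add a vertex $z_D$ adjacent to the two vertices of $D$ only. For an induced subgraph $B$ of $G$, put
$$\chi(B)=|V(B)|-|E(B)|+|\{Q\in\mathcal Q:Q\subseteq V(B)\}|.$$
The two conditions are:

- **(C1)** $G^{\mathcal Q}$ is perfect.
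- **(C2)** $\chi(B)\le1$ for every connected induced bipartite subgraph $B$ of $G$.

Give each diagonal $D$ of each $Q\in\mathcal Q$ a coupling $J_{Q,D}$, which rewards simultaneous activity of its two links. Define
$$Z(v,J)=\sum_{x\in\mathcal I}\exp\Big(v\cdot x+\sum_{Q,D}J_{Q,D}\prod_{i\in D}x_i\Big),$$
$$\ln Z_{\mathcal Q}(v,J)=\max_{b\in\mathcal L}\Big\{v\cdot s(b)+\sum_{Q,D}J_{Q,D}\,b_Q[D]+H_{\mathcal R}(b)\Big\}.$$
Ordinary CSMA is the case $J=0$.

**Definition (Domination).** A distribution $\mu$ on $\mathcal I$ *dominates* $b\in\mathcal L$ if $\mathbb E_\mu x=s(b)$ and $\mathbb E_\mu\prod_{i\in D}x_i\ge b_Q[D]$ for every diagonal $D$ of every $Q\in\mathcal Q$.

**Theorem 1.** *For any $G$ and $\mathcal Q$, the following are equivalent.*

- *(a) $Z_{\mathcal Q}(v,J)\le Z(v,J)$ for all $v$ and all $J\ge0$.*
- *(b) Every $b\in\mathcal L$ is dominated by some $\mu$ with $H(\mu)\ge H_{\mathcal R}(b)$.*
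- *(c) Conditions (C1) and (C2) hold.*

*These statements imply that $S_{\mathcal Q}\le S$ on $\Lambda$. That inequality alone implies (C2).*

*Proof.* See Section 8.1. ∎

**Corollary 1.** *If $G$ is bipartite, then $S_{\mathcal Q}\le S$ on $\Lambda$ if and only if (C2) holds. Condition (C2) holds whenever $\mathcal Q$ is linearly independent in the binary cycle space.*

*Proof.* The graph $G^{\mathcal Q}$ is bipartite, so (C1) holds. The cycle space of a connected graph $B$ has dimension $|E(B)|-|V(B)|+1$. ∎

*Remark:* Suppose $S_{\mathcal Q}\le S$ on $\Lambda$. Integrating gradients from zero to an interior rate vector $s$ gives
$$\int_0^1 s\cdot v(ts)\,dt\ \le\ \int_0^1 s\cdot\tilde v^{\mathcal Q}(ts)\,dt\ \le\ \int_0^1 s\cdot\tilde v^{\emptyset}(ts)\,dt.$$
So, averaged over links and loads, the 4-cycles move the fugacities towards the exact ones without passing them. The averaging is needed. On the two-dimensional tori of Corollary 3 below, as a common rate tends to $1/2$, the formula of [1] gives $e^{\tilde v_i}\to16$, while the exact fugacity diverges.

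## 5 Regions that include every 4-cycle

Three small graphs enter the next statement.

- The *twin wheel* is a 4-cycle together with a vertex adjacent to exactly three of its vertices.
- The *prism* is two disjoint triangles joined by a perfect matching.
- The *double house* is the prism with one matching edge removed. Equivalently, it is a 4-cycle with triangles built on two opposite edges.

**Theorem 2.** *Let $\mathcal Q$ be the family of all 4-cycles of $G$. If $S_{\mathcal Q}\le S$ on $\Lambda$, then $G$ satisfies (C2) and has no odd hole, no induced prism and no induced twin wheel. If $G$ has no induced double house, these conditions imply (C1), and are therefore also sufficient.*

*Proof.* See Section 8.2. ∎

Thus a triangle-free graph has no overshoot exactly when it is bipartite and satisfies (C2). Graphs with triangles and no overshoot include the complete multipartite graphs with parts of size at most two.

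*Remark:* The double house hypothesis cannot simply be dropped. Let $F$ consist of two vertices joined by internally disjoint paths of lengths $2,2,4$, and let $G$ be its line graph. Then $G$ has one 4-cycle $Q$, and $G^{\mathcal Q}$ has a hole of length seven. So (C1) fails.

Nevertheless $S_{\mathcal Q}\le S$. Let $q_u$ be the probability that $u\in V(F)$ is unmatched. For $e=uw$, the clique estimate of the weight $e^{v_e}$ is $s_e(1-s_e)/(q_uq_w)$. The exact weight is $s_e/\Pr(u,w\text{ unmatched})$. In the bipartite graph $F-e$, the events that $u$ and $w$ are unmatched are nonnegatively correlated [19], so the exact weight is at most the estimate. Hence $S-S_\emptyset$ is nondecreasing in each rate. Lowering the rates outside $Q$ to zero gives $S-S_\emptyset\ge\Delta_Q$.

## 6 Surfaces and grid topologies

**Corollary 2.** *Let $G$ be a bipartite quadrangulation of a closed connected surface, with faces bounded by distinct 4-cycles. Let $\mathcal Q$ be the family of faces. Then $S_{\mathcal Q}\le S$ on $\Lambda$ if and only if the surface is not the sphere.*

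*Proof.* Each edge lies on two faces and the dual graph is connected. So every proper subfamily of faces is linearly independent, and $\chi(B)\le1$ for connected $B\ne G$. The number $\chi(G)$ is the Euler characteristic of the surface, which exceeds one only for the sphere. ∎

In higher dimensions the full correction overshoots, but a fixed fraction of it is safe.

**Corollary 3.** *Let $G$ be the Cartesian product of $d\ge2$ even cycles of length at least six, with $N$ vertices. The inequality*
$$S_\emptyset+w\sum_{\text{all }Q}\Delta_Q\le S\quad\text{on }\Lambda$$
*holds for $w\le 2/d$, and fails for $w>\frac2d\big(1+\frac1{(d-1)N}\big)$.*

*Proof.* Let $\mathcal Q_k$ be the family of squares that use direction $k$. We check (C2) for this family. Given a connected induced subgraph $B$, call a component of its intersection with a line in direction $k$ a *segment*. For two adjacent such lines, call a component of the set of positions at which both lines meet $B$ a *ladder*. Each segment or ladder is a path or a whole cycle. Counting line by line gives $\chi(B)=n-m$, where $n$ and $m$ are the numbers of path segments and path ladders.

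The segments and ladders are the nodes and edges of a connected multigraph, in which cyclic ladders join only cyclic segments. If there is no cyclic segment, then $m\ge n-1$. Otherwise, merging the cyclic segments into one node shows that $m\ge n$. Hence $S_{\mathcal Q_k}\le S$ by Corollary 1.

Each square lies in two of the $d$ families, so averaging over $k$ proves the inequality for $w=2/d$. Smaller $w$ follow from Lemma 1. At $s\equiv1/2$, the inequality reads $N-dN+w\binom d2N\le1$, which gives the second claim. ∎

**Corollary 4.** *If $G$ is connected and bipartite and $\mathcal Q$ spans its binary cycle space, then*
$$\max_{s\in\Lambda}\big(S_{\mathcal Q}(s)-S(s)\big)=(\chi(G)-1)\ln2.$$

*Proof.* Apply Corollary 1 to a basis contained in $\mathcal Q$. Each of the remaining $\chi(G)-1$ cycles adds at most $\ln2$. Equality holds at $s\equiv1/2$. ∎

For the $n\times n\times n$ grid with all its squares, the largest overshoot is therefore $(n-1)^3\ln2$.

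## 7 Conclusions

Perfection and an Euler characteristic condition decide whether the clique plus 4-cycle free energy is a one-sided bound under attractive diagonal couplings. They also decide whether the uncoupled entropy can overshoot, both on bipartite graphs and, for the regions of [1], on graphs with no induced double house. For the remaining graphs we have necessary conditions and sufficient conditions for the uncoupled bound, but not a characterization. The results concern entropies, partition functions and averaged fugacities. They do not bound the service rate error of an individual link.

## 8 Proofs

### 8.1 Proof of Theorem 1

The main implication is (c) ⇒ (b). Its proof has three parts.

1. We prove a covariance inequality on a single 4-cycle.
2. We turn (C2) into a dimension inequality.
3. We use both to show that an entropy difference is minimized at an integral rate vector.

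We write $A^+$ for the Moore–Penrose inverse. The range of a covariance matrix is the span of the differences of the support points.

#### Part 1: One cycle

Call a distribution $\beta$ on the schedules of a 4-cycle *attractive* if
$$\beta[ik]\,\beta[\emptyset]\ge\beta[i]\,\beta[k]\quad\text{for both diagonals }\{i,k\}.\tag{3}$$

**Lemma 2.** *Let $\beta$ be attractive. Let $\nu$ have the same means, with $\nu[D]\ge\beta[D]$ for both diagonals. Then their covariance matrices satisfy*
$$\operatorname{range}\Sigma_\nu\subseteq\operatorname{range}\Sigma_\beta,\qquad \operatorname{tr}(\Sigma_\nu\Sigma_\beta^+)\le\operatorname{rank}\Sigma_\beta.$$

*Proof.* Label the cycle $1,2,3,4$, and let $\delta_A$ be the point mass on the active set $A$. There are $\xi,\zeta\ge0$ such that
$$\nu-\beta=\xi(\delta_{13}+\delta_\emptyset-\delta_1-\delta_3)+\zeta(\delta_{24}+\delta_\emptyset-\delta_2-\delta_4).$$
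If $\xi>0$, then $\beta[1],\beta[3]>0$, and so $\beta[13],\beta[\emptyset]>0$ by (3). The same reasoning applies to $\zeta$. Thus $\operatorname{supp}\nu\subseteq\operatorname{supp}\beta$, which gives the inclusion of ranges.

Next,
$$\operatorname{tr}(\Sigma_\nu\Sigma_\beta^+)=\operatorname{rank}\Sigma_\beta+2\xi(\Sigma_\beta^+)_{13}+2\zeta(\Sigma_\beta^+)_{24}.$$
By symmetry, it suffices to show that $(\Sigma_\beta^+)_{13}\le0$ when $\xi>0$. In that case every vector $u$ supported on $\{1,3\}$ lies in the range of $\Sigma_\beta$.

Work under $\beta$. Let $y_1,y_3$ be the residuals of $x_1,x_3$ after least squares regression on $1,x_2,x_4$, and let $M$ be their covariance matrix. For such $u$,
$$u^\top\Sigma_\beta^+u=\sup_{\theta\in\mathbb R^4}\{2\theta\cdot u-\operatorname{Var}(\theta\cdot x)\}=\sup_{\theta\in\mathbb R^{\{1,3\}}}\{2\theta\cdot u-\theta^\top M\theta\}.$$
This is finite for every such $u$. Hence $M$ is invertible, and $M^{-1}$ is the $\{1,3\}$ block of $\Sigma_\beta^+$.

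Let $F$ be the event $x_2=x_4=0$, let $\pi_i=\beta(x_i=1\mid F)$, and let $\rho$ be the residual of $\mathbf 1_F$ in the same regression. For $i=1,3$, feasibility gives $\mathbb E[x_i\mid x_2,x_4]=\pi_i\mathbf 1_F$. Therefore
$$y_i=(x_i-\pi_i\mathbf 1_F)+\pi_i\rho,$$
and the first term is orthogonal to every function of $(x_2,x_4)$. It follows that
$$M_{13}=\frac{\beta[13]\beta[\emptyset]-\beta[1]\beta[3]}{\beta(F)}+\pi_1\pi_3\,\mathbb E\rho^2\ge0.$$
So $(M^{-1})_{13}=-M_{13}/\det M\le0$. ∎

#### Part 2: Counting dimensions

For $b\in\mathcal L$, let $\Sigma_r$ be the covariance matrix of $b_r$. Put
$$W=\{u\in\mathbb R^V:\ u_r\in\operatorname{range}\Sigma_r\text{ for all }r\in\mathcal R\}.$$

**Lemma 3.** *If (C2) holds and $s=s(b)\in\Lambda$, then $\sum_r c_r\operatorname{rank}\Sigma_r\le\dim W$.*

*Proof.* Let $U=\{i:0<s_i<1\}$. Let $N_r\subseteq\mathbb R^U$ be the space of vectors $\theta$ supported on $r\cap U$ for which $\theta\cdot x$ is constant under $b_r$. Then
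$$\operatorname{rank}\Sigma_r=|r\cap U|-\dim N_r,\qquad \dim W=|U|-\dim\sum_rN_r.$$

Call a clique $T\subseteq U$ *tight* if $s(T)=1$. Let $\mathcal T$ be the set of tight cliques, and let $Y$ be the span of their indicator vectors. A clique $K$ contains at most one tight clique, namely $K\cap U$. If it contains one, $N_K$ is spanned by its indicator vector. Otherwise $N_K=0$. The defining equations of $\kappa$ now give
$$\sum_K\kappa_K\operatorname{rank}\Sigma_K=|U|-|\mathcal T|.$$

Let $t_Q$ be the number of tight edges of $Q$. With $f(r)=\operatorname{rank}\Sigma_r$, the bracket of $Q$ in (1) equals $t_Q-\dim N_Q$. Thus
$$\sum_rc_r\operatorname{rank}\Sigma_r=|U|-|\mathcal T|+\sum_Q(t_Q-\dim N_Q).\tag{4}$$

Put $\phi_Q=1$ if $t_Q=4$, and $\phi_Q=0$ otherwise. The tight edges of $Q$ span a subspace of $N_Q\cap Y$ of dimension $t_Q-\phi_Q$. Hence
$$\dim W\ge|U|-\dim Y-\sum_Q(\dim N_Q-t_Q+\phi_Q).\tag{5}$$
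By (4) and (5), it remains to prove that $|\mathcal T|-\dim Y\ge\sum_Q\phi_Q$.

Let $B$ be a component of the graph formed by the tight edges. Take any distribution on $\mathcal I$ with mean $s$. Almost surely $x_i+x_j=1$ on every tight edge. So $B$ is bipartite, and its active set is always one of its two sides. Both sides occur, because the rates are fractional. Thus both sides are independent in $G$, and every edge of $G$ between them is tight. It follows that $B$ is an induced bipartite subgraph.

The edge vectors of $B$ span a space of dimension $|V(B)|-1$. Every $Q$ with $\phi_Q=1$ lies in one such component. By (C2),
$$|\mathcal T|-\dim Y\ge\sum_B\big(|E(B)|-|V(B)|+1\big)\ge\sum_Q\phi_Q.\qquad∎$$

#### Part 3: (c) implies (b)

*Every $b\in\mathcal L$ is dominated.* Extend $s=s(b)$ to $G^{\mathcal Q}$ by giving $z_{\{i,k\}}$ the rate $1-\max(s_i,s_k)$. All clique inequalities hold, so by (C1) some random schedule of $G^{\mathcal Q}$ has these rates. Links $i$ and $k$ are both idle with probability at least $1-\max(s_i,s_k)$. They are therefore both active with probability at least $\min(s_i,s_k)\ge b_Q[ik]$. Restrict this schedule to $G$.

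*Choice of a minimizer.* Let $H^*(b)$ be the largest entropy of a distribution dominating $b$. This is a finite concave function on the polytope $\mathcal L$, so it is lower semicontinuous [18, Theorem 10.2]. Fix $\varepsilon>0$, and let $b$ minimize
$$\Phi=(1+\varepsilon)H^*-H_{\mathcal R}.$$
We show that $s=s(b)$ is integral. All the entropies in $\Phi(b)$ then vanish, so $\Phi\ge0$ on $\mathcal L$. Letting $\varepsilon\to0$ proves (b).

*Each $b_Q$ is attractive.* Suppose (3) fails for a diagonal $\{i,k\}$. Add $t(\delta_{ik}+\delta_\emptyset-\delta_i-\delta_k)$ to $b_Q$, with $t>0$ small. The result lies in $\mathcal L$ and is harder to dominate, so $H^*$ does not increase. The derivative of $H(b_Q)$ at $t=0^+$ is
$$\ln\frac{b_Q[i]\,b_Q[k]}{b_Q[ik]\,b_Q[\emptyset]}\in(0,\infty].$$
Since $c_Q=1$, this lowers $\Phi$, a contradiction.

Let $\mu$ attain $H^*(b)$. Let $\Sigma$ be its covariance matrix, with principal submatrices $\Sigma_{[r]}$. For cliques, $\Sigma_{[r]}=\Sigma_r$. For 4-cycles, Lemma 2 applies and $c_Q=1$. Therefore
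$$\operatorname{range}\Sigma\subseteq W,\qquad \sum_rc_r\operatorname{tr}(\Sigma_{[r]}\Sigma_r^+)\le\sum_rc_r\operatorname{rank}\Sigma_r.\tag{6}$$

*Second variation.* Fix $u\in W$. For small $|t|$, set
$$b_r^t(x_r)=b_r(x_r)\big(1+t\,u_r^\top\Sigma_r^+(x_r-s_r)\big).$$
This distribution has mean $s_r+tu_r$, so $b^t\in\mathcal L$. Taylor expansion gives
$$\tfrac12\big(H_{\mathcal R}(b^t)+H_{\mathcal R}(b^{-t})\big)=H_{\mathcal R}(b)-\frac{t^2}2\sum_rc_r\,u_r^\top\Sigma_r^+u_r+O(t^3).\tag{7}$$

Let $\mu^\pm$ attain $H^*(b^{\pm t})$. Their average $\bar\mu$ dominates $b$, and so does every mixture of $\mu$ and $\bar\mu$. The derivative of the entropy at $\mu$, in the direction of $\bar\mu$, is therefore nonpositive. This forces
$$\operatorname{supp}\bar\mu\subseteq\operatorname{supp}\mu,\qquad -\mathbb E_{\bar\mu}\ln\mu\le H(\mu).\tag{8}$$
In particular, $tu=\mathbb E_{\mu^+}x-s$ lies in the range of $\Sigma$. Together with (6), this shows that $W=\operatorname{range}\Sigma$.

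Apply the variational bound $\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu g-\ln\mathbb E_\mu e^g$, with $\nu=\mu^\pm$ and $g=\pm t\,u^\top\Sigma^+(x-s)$. It gives
$$\mathrm{KL}(\mu^\pm\|\mu)\ge\frac{t^2}2u^\top\Sigma^+u+O(t^3).$$
Since $H(\mu^\pm)=-\mathbb E_{\mu^\pm}\ln\mu-\mathrm{KL}(\mu^\pm\|\mu)$, (8) yields
$$\tfrac12\big(H^*(b^t)+H^*(b^{-t})\big)\le H^*(b)-\frac{t^2}2u^\top\Sigma^+u+O(t^3).\tag{9}$$
By (7), (9) and the minimality of $b$,
$$(1+\varepsilon)\,u^\top\Sigma^+u\le\sum_rc_r\,u_r^\top\Sigma_r^+u_r\qquad\text{for all }u\in W.$$
Sum this over the columns $u$ of $\Sigma^{1/2}$. By (6) and Lemma 3,
$$(1+\varepsilon)\dim W\le\sum_rc_r\operatorname{tr}(\Sigma_{[r]}\Sigma_r^+)\le\dim W.$$
So $\Sigma=0$, and $s$ is integral.

#### The remaining implications

*(b) ⇔ (a).* The Gibbs variational formula for $\ln Z$ gives (b) ⇒ (a). For the converse, consider the closed convex set of triples $(s,p,\eta)$ for which some $\mu$ satisfies
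$$\mathbb E_\mu x=s,\qquad \mathbb E_\mu\prod_{i\in D}x_i\ge p_{Q,D}\ \text{ for all }Q,D,\qquad H(\mu)\ge\eta.$$
Suppose (b) fails at $b$. Then some functional $v\cdot s+J\cdot p+\tau\eta$ is strictly larger at $(s(b),(b_Q[D]),H_{\mathcal R}(b))$ than its supremum on this set. Finiteness of the supremum forces $J\ge0$ and $\tau\ge0$. Entropy is bounded, so the strict inequality survives a small increase of $\tau$. We may therefore rescale to $\tau=1$, which contradicts (a).

*(b) ⇒ $S_{\mathcal Q}\le S$ ⇒ (C2).* The first implication is immediate. For the second, let $B$ be a connected induced bipartite subgraph. Take $s=1/2$ on $B$ and zero elsewhere. The only distribution with this mean chooses a side of $B$ uniformly, so $S(s)=\ln2$. By Lemma 1 and (2), $S_{\mathcal Q}(s)=\chi(B)\ln2$.

*(b) ⇒ (C1).* Take a nonnegative vector satisfying the clique inequalities of $G^{\mathcal Q}$, and let $s$ be its restriction to $V$. Define $b_Q$ by drawing $\omega$ uniformly from $[0,1]$. Activate $i\in\{1,3\}$ if $\omega<s_i$, and $i\in\{2,4\}$ if $\omega>1-s_i$. This gives $b\in\mathcal L$ with $b_Q[ik]=\min(s_i,s_k)$ on every diagonal.

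Under a distribution dominating $b$, links $i$ and $k$ are both idle with probability $1-\max(s_i,s_k)$. This is at least the prescribed rate of $z_{\{i,k\}}$, so we can activate that vertex on a suitable fraction of this event. The given vector thus lies in the rate region of $G^{\mathcal Q}$. By [15], $G^{\mathcal Q}$ is perfect. ∎

### 8.2 Proof of Theorem 2

#### Necessity

Condition (C2) follows from Theorem 1. By Lemma 1, it suffices to exhibit an overshoot on each of the listed graphs.

*Odd hole of length $n=2k+1$.* Take $s\equiv k/n$. Only the $n$ maximum independent sets can occur, so $S=\ln n$. On the other hand,
$$S_{\mathcal Q}=S_\emptyset=(k+1)\,h\Big(\frac1{k+1}\Big)=\ln\big[(k+1)(1+1/k)^k\big]\ge\ln(2k+2)>S.$$

*Prism.* Take $s\equiv1/3$. Only the six independent pairs can occur, so $S=\ln6$. Also $S_\emptyset=5\ln3-6h(1/3)=\ln(16/3)$.

On a 4-cycle, put mass $1/5$ on each diagonal, $2/15$ on each singleton and $1/15$ on the empty set. This shows that
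$$\Delta_Q\ge\ln15-\tfrac25\ln3-\tfrac8{15}\ln2-\tfrac83\ln2>0.05.$$
There are three 4-cycles, and $0.15>\ln(9/8)=S-S_\emptyset$.

*Twin wheel.* Let its 4-cycles be $1,2,3,4$ and $1,2',3,4$, with $2$ adjacent to $2'$. Take
$$s_1=s_3=1-2\epsilon,\qquad s_2=s_{2'}=s_4=\epsilon,$$
and put $\ell=\epsilon\ln(1/\epsilon)$. These rates are a mixture of the schedules $\{1,3\}$, $\{2,4\}$ and $\{2'\}$. Both triangles have total rate one, so $\{1,3\}$ must have probability $1-2\epsilon$. Hence $S\le2\ell+O(\epsilon)$.

The nonzero numbers $\kappa_K$ are $+1$ on the two triangles and on the edges $14$ and $34$, and $-1$ on $\{2,2'\}$, $\{1\}$, $\{3\}$ and $\{4\}$. Each of these regions has entropy $2\ell+O(\epsilon)$, except $\{4\}$, which has entropy $\ell+O(\epsilon)$. So $S_\emptyset=\ell+O(\epsilon)$.

On the first 4-cycle, put mass $\epsilon$ on each of $\{1\}$, $\{3\}$ and $\{2,4\}$, and the rest on $\{1,3\}$. This gives $\Delta_Q\ge3\ell-8\ell+6\ell+O(\epsilon)$, and the same holds for the second cycle. Thus $S_{\mathcal Q}\ge3\ell+O(\epsilon)>S$ for small $\epsilon$.

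#### Sufficiency

We use the following case of the Roussel–Rubio lemma [17], [16, Theorem 2.1]. In a perfect graph, let $P$ be an induced path of odd length at least three. Let two nonadjacent vertices outside $P$ each be adjacent to both ends of $P$. Then one of the following holds.

1. Some internal vertex of $P$ is adjacent to both of them.
2. The second vertex of $P$ is adjacent to exactly one of them, and the second-to-last vertex is adjacent to exactly the other.

Suppose $G$ satisfies (C2) and has no odd hole and no induced prism, twin wheel or double house. An antihole of length at least seven has minimum degree at least four, so it contains no vertex $z_D$. It also contains an induced twin wheel, on positions $1,2,3,5,6$. So $G^{\mathcal Q}$ has no such antihole. The antihole of length five is an odd hole. In particular $G$ is perfect, and it remains to exclude odd holes from $G^{\mathcal Q}$.

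Add the vertices $z_D$ one at a time. Suppose the first odd hole appears when we add $z_{\{1,3\}}$, for a 4-cycle $Q=(1,2,3,4)$. The preceding graph is perfect and has an induced odd path $P$ from $1$ to $3$ of length at least three. The vertices $2$ and $4$ are adjacent to both ends of $P$, so they lie outside it. Apply the lemma to these two vertices.

In case 1, let $y$ be an internal vertex adjacent to $2$ and $4$. It has degree at least four, so it belongs to $G$. It is adjacent to at most one of $1$ and $3$. If it is adjacent to one, then $Q\cup\{y\}$ induces a twin wheel. Otherwise it induces $K_{2,3}$, for which $\chi=5-6+3=2$. Both are excluded.

In case 2, let $y$ and $y'$ be the second and second-to-last vertices. Their neighbourhoods in $Q$ are two opposite edges. They belong to $G$, since no $z_D$ lies in a triangle. So $Q\cup\{y,y'\}$ induces a prism or a double house, and both are excluded.

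Thus (C1) holds, and Theorem 1 gives $S_{\mathcal Q}\le S$. ∎
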